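\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\a{{\bf a}}
\def\c{{\bf c}}
\def\e{{\bf e}}
\def\q{{\bf q}}
\def\u{{\bf u}}
\def\v{{\bf v}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\A{{\bf A}}
\def\B{{\bf B}}
\def\CM{{\mathcal C}}
\def\EM{{\mathcal E}}
\def\NM{{\mathcal N}}
\def\XM{{\mathcal X}}
\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\RB{{\mathbb R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Solve}{Solve}
\DeclareMathOperator{\Accel}{Accel}
\DeclareMathOperator{\Move}{Move}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Full Gradients in Scalable Stochastic Methods:\\ A Lower Bound and a Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalable stochastic ADMM (SCAS-ADMM) avoids a table of $n$ gradients by computing a full gradient in each of its $O(1/\epsilon)$ outer iterations. We determine how far this use of full gradients can be reduced. Suppose that a method keeps $S$ bits, accesses $Q$ samples of its own choice and $T$ independent random samples, and reaches accuracy $\epsilon\le c_0/n^2$. We prove that $Q/n+TS/n^2=\Omega(\log(1/\epsilon)/\log n)$, even for well-conditioned problems in one dimension. Hence, a small memory slows down the linear rate itself, and the cost is not merely a burn-in. We also construct a small-memory method that needs only logarithmically many full gradients and $\tilde O(n+\kappa^{o(1)}\sqrt{n\kappa})$ random samples, where $\kappa$ is the condition number. Earlier small-memory methods need about $\sqrt{\kappa/n}$ full gradients for this number of samples. For $S\le n^{1-c}$ and $\kappa\le n^{3-c}/S^2$, the two results show that the complexity under independent sampling is $\Theta\big(\frac{n^2}{S}\cdot\frac{\log(1/\epsilon)}{\log n}\big)$, with no dependence on $\kappa$.
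\end{abstract}

\section{Introduction}
Many regularized learning problems have the form
\begin{align}\label{eq:problem}
\min_{\x\in\XM,\,\y}~&P(\x,\y)=f(\x)+g(\y),\qquad f(\x)=\frac1n\sum_{i=1}^n f_i(\x),\\
s.t.\quad&\A\x+\B\y=\c,\nonumber
\end{align}
where $f_i$ is the smooth convex loss on the $i$th sample, $g$ is a convex regularizer, and $\x\in\RB^p$. Stochastic versions of the alternating direction method of multipliers (ADMM) solve (\ref{eq:problem}) by looking at one sample at a time. The basic version~\cite{ouyang} is slow because its gradients are noisy. SA-ADMM~\cite{zhong} removes the noise with a table of $n$ gradients. Zhao, Li and Zhou~\cite{zhao} showed that the table can be dropped. Following SVRG~\cite{svrg}, their SCAS-ADMM computes a full gradient at the start of each outer iteration, and it reaches accuracy $\epsilon$ after $O(1/\epsilon)$ such iterations.

A full gradient needs a stronger kind of access than random sampling, because every sample must be counted exactly once. Later work has reduced the total cost of SCAS-ADMM~\cite{zheng,liu}, and the best known trade-offs between the two kinds of access come from composite optimization. For condition number $\kappa$, a logarithmic number of full gradients suffices together with $\tilde O(\kappa)$ random samples~\cite{svrg,xiao}; see also~\cite{emgd,mixed}. The optimal total cost $\tilde O(n+\sqrt{n\kappa})$~\cite{ws} is attained by accelerated methods~\cite{catalyst,frostig,katyusha}, but their small-memory versions compute about $\sqrt{\kappa/n}$ full gradients when $\kappa>n$. In all these methods, the product of the two counts is at least of order $\kappa$.

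Less is known about necessity. Raz and Zhan~\cite{rz} and Dinur~\cite{dinur} proved that a method with $S$ bits needs $\tilde\Omega(n^2/S)$ random samples to compute functions such as the parity or majority of $n$ bits; see~\cite{gsv} for further functions. Arjevani~\cite{arjevani} proved that $\Omega(n^2)$ random samples are needed for high accuracy if their indices are hidden. These bounds price a single exact sum. They leave open whether the price must be paid again as $\epsilon$ decreases, and whether it must be paid more often as $\kappa$ grows.

This paper answers both questions. Its contributions are the following:
\begin{itemize}
\item We prove that every improvement of the accuracy by a fixed power of $n$ costs either $\Omega(n)$ chosen samples or $\Omega(n^2/S)$ random samples. The bound holds for arbitrary randomized methods with $S$ bits.
\item We construct a method that stores $O(\sqrt{\log\kappa})$ vectors, computes $O(\log(\kappa/\epsilon))$ full gradients, and uses $\tilde O(n+\kappa^{o(1)}\sqrt{n\kappa})$ random samples. For general convex problems, it reduces the $O(1/\epsilon)$ full gradients of SCAS-ADMM to $O(\log(1/\epsilon))$ at an almost optimal total cost.
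\item We show that the two bounds match up to a constant factor under independent sampling, for condition numbers up to almost $n^3/S^2$.
\end{itemize}

\section{Background}
\subsection{Convex and Smooth Problems}
For a differentiable convex function $\phi$, let $D_\phi(\u,\a)=\phi(\u)-\phi(\a)-\langle\nabla\phi(\a),\u-\a\rangle$. We call $\phi$ $\nu$-smooth if $\nabla\phi$ is $\nu$-Lipschitz. In this case $\|\nabla\phi(\u)-\nabla\phi(\a)\|^2\le2\nu D_\phi(\u,\a)$. We call $\phi$ $\mu$-strongly convex if $\phi-\frac\mu2\|\cdot\|^2$ is convex. The notation $\tilde O$ hides logarithmic factors.

The parts of (\ref{eq:problem}) that do not involve the samples are collected in
\[
h(\x)=\min\{g(\y):\B\y=\c-\A\x\}\quad\text{for }\x\in\XM,\qquad h(\x)=+\infty\quad\text{otherwise}.
\]
We assume that $h$ is proper, closed and convex, and that the minimum is attained when it is finite. Then (\ref{eq:problem}) is the minimization of $F=f+h$. We write $\prox_h(\v)=\arg\min_\u\{h(\u)+\frac12\|\u-\v\|^2\}$.

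The \emph{general convex class} $\CM$ consists of the problems in which $\XM$ lies in the unit ball, each $f_i$ is convex and $1$-smooth on $\RB^p$, and $\|\nabla f_i\|\le1$ on $\XM$. The last condition is used only to bound word lengths. The \emph{strongly convex class} $\CM_\kappa$ also requires $f$ to be $\mu$-strongly convex with $\mu=1/\kappa$.

\subsection{Methods with Bounded Memory}
An \emph{$(S,Q,T)$-method} works in steps. In a \emph{chosen step}, it selects an index $i$. In a \emph{random step}, it receives an index $i$ that is uniform on $\{1,\dots,n\}$ and independent of the past. In both cases it knows $i$, and it may query $f_i$ and $\nabla f_i$ at up to $n$ adaptively selected points. It decides adaptively which kind of step to take, and it takes at most $Q$ chosen steps and at most $T$ random steps.

Only $S$ bits are kept from one step to the next. The step number, a random seed and $(g,\A,\B,\c,\XM)$ are always available, and computation within a step is free. In particular, $\prox_h$ is free. The output is a feasible pair computed from the final state. The method \emph{solves} a class to accuracy $\epsilon$ if, on every problem in the class, its objective error is at most $\epsilon$ with probability at least $3/4$.

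In this language, an outer iteration of SCAS-ADMM consists of $n$ chosen steps followed by an inner loop of random steps.

\section{The Number of Full Gradients}
This section presents the lower bound and then the method that attains it. The proofs are in the Appendix.

\subsection{Lower Bound}
\subsubsection{Construction}
Let $p=1$, $\XM=[-1,1]$ and $g=0$, with the constraint $x-y=0$. Fix a $C^2$ function $\chi$ with $\chi(u)=u$ for $|u|\le\frac12$ and $\chi(u)=0$ for $|u|\ge1$. Fix $\alpha\in(0,\frac14]$ with $\alpha\max|\chi''|\le\frac12$. Draw $\xi_{\ell,i}$ independently and uniformly from $[-1,1]$, and define
\[
\rho_\ell=n^{-5\ell},\qquad o_0=0,\qquad o_{\ell+1}=o_\ell+\frac{\alpha\rho_\ell}{n}\sum_{i=1}^n\xi_{\ell,i},\qquad I_\ell=[o_\ell-\rho_\ell,o_\ell+\rho_\ell].
\]
The problem with $\ell_*$ layers has the losses
\begin{align}\label{eq:hard}
f_i(x)=\frac{x^2}{4}-\frac\alpha2\sum_{\ell=0}^{\ell_*-1}\rho_\ell^2\,\xi_{\ell,i}\,\chi\Big(\frac{x-o_\ell}{\rho_\ell}\Big).
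\end{align}
Layer $\ell$ is visible only inside $I_\ell$, and the position of $I_{\ell+1}$ depends on all $n$ numbers in that layer. Hence, a method has to compute $\ell_*$ sums one after another.

\subsubsection{Complexity Analysis}
\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Assume $n\ge n_0$, $p\ge1$, $\kappa\ge4$, $\log_2n\le S\le n/10^4$ and $\epsilon\le c_0/n^2$. Every $(S,Q,T)$-method that solves $\CM_\kappa$ or $\CM$ to accuracy $\epsilon$ satisfies
\begin{align}\label{eq:lower}
\frac Qn+\frac{TS}{n^2}\ \ge\ c_0\,\frac{\ln(1/\epsilon)}{\ln n}.
\end{align}
\end{theorem}

The theorem has two immediate consequences:
\begin{itemize}
\item A method of the SCAS-ADMM type whose inner loops have length $O(n^2/S)$ needs $\Omega(\ln(1/\epsilon)/\ln n)$ outer iterations, whatever its update rules are.
\item A method without chosen steps needs $\Omega(n^2/(S\ln n))$ samples for each digit of accuracy on average. In particular, a bound of the form $\mathrm{poly}(n)+O(n\ln(1/\epsilon))$ is impossible when $S=o(n/\ln n)$.
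\end{itemize}
Since $g=0$ in the construction, the theorem also applies to the error measure of~\cite{zhao}, which allows an infeasible output and penalizes its residual.

\subsection{Strongly Convex Problems}
\subsubsection{Algorithm}
Assume $n\ge2$, $\kappa\ge4$ and $\epsilon\le\frac12$. Let
\[
r=256\,e^{\sqrt{\ln\kappa}},\qquad m=18+\Big\lceil\frac{\ln\kappa}{\ln r}\Big\rceil,\qquad J=1+\lceil18\sqrt r\ln r\rceil .
\]
For $k=0,\dots,m$, let $\lambda_k=\mu r^{m-k}$ and $\phi_k=f+\frac{\lambda_k-\mu}{2}\|\cdot\|^2$. A \emph{level-$k$ problem} is a function $G=\phi_k+h+\langle{\bf b},\cdot\rangle$, given by a vector ${\bf b}$ and considered up to an additive constant. It is $\lambda_k$-strongly convex. Its \emph{slope} at $\a$ is $\nabla\phi_k(\a)+{\bf b}$. A pair $(\a,\z)$ \emph{specifies} the level-$k$ problem whose slope at $\a$ is $\z$, and we call $\a$ the \emph{anchor}. The objective $F$ is a level-$m$ problem.

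The inner solver is shown in Algorithm~\ref{alg:inner}. It reduces a level-$k$ problem to level-$(k-1)$ problems by accelerated proximal point steps, moves the anchor with one mini-batch, and repeats the reduction once. Here $[\cdot]$ denotes rounding to the grid $(\zeta/\sqrt p)\mathbb Z^p$, which changes a vector by at most $\zeta$. The precision $\zeta$ and the logarithmic factor $\iota$ are fixed in Appendix~\ref{app:notation}.

\begin{algorithm}[htb]
\caption{The inner solver}\label{alg:inner}
\small
\begin{algorithmic}
\STATE $\Move_k(\a,\z,\a',s)$:
\STATE \quad Take $b=\lceil768\,\iota\,s^{-2}\min\{n,1/\lambda_k\}\rceil$ random steps, with indices $i_1,\dots,i_b$;
\STATE \quad Return $\z+(\lambda_k-\mu)(\a'-\a)+\frac1b\sum_{t=1}^b[\nabla f_{i_t}(\a')-\nabla f_{i_t}(\a)]$.
\STATE $\Accel_k(\a,\z)$:
\STATE \quad $\w_0=\q_0=\a$;
\STATE \quad For $j=0,\dots,J-1$:
\STATE \qquad $\w_{j+1}=\Solve_{k-1}\big(\a,\ \z+(\lambda_{k-1}-\lambda_k)(\a-\q_j)\big)$;
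\STATE \qquad $\q_{j+1}=\w_{j+1}+\frac{\sqrt r-1}{\sqrt r+1}(\w_{j+1}-\w_j)$;
\STATE \quad Return $\w_J$.
\STATE $\Solve_k(\a,\z)$:
\STATE \quad If $k=0$, return $[\prox_{h/\lambda_0}(\a-\z/\lambda_0)]$;
\STATE \quad $\a'=\Accel_k(\a,\z)$;\quad $\z'=\Move_k(\a,\z,\a',r^{-20})$;
\STATE \quad Return $\Accel_k(\a',\z')$.
\end{algorithmic}
\end{algorithm}

The outer loop is shown in Algorithm~\ref{alg:outer}. Its parameter $R\in[2,n]$ is the factor gained from each full gradient.

\begin{algorithm}[htb]
\caption{The method for strongly convex problems}\label{alg:outer}
\small
\begin{algorithmic}
\STATE {\bfseries Initialize:} $\x_0=[\x]$ for some $\x\in\dom h$, and $E=\lceil\ln(6\kappa/\epsilon)/\ln R\rceil$;
\FOR{$t=0$ {\bfseries to} $E-1$}
\STATE $\z_t=\frac1n\sum_{i=1}^n[\nabla f_i(\x_t)]$;\quad $\a_0=\x_t$;
\FOR{$j=0$ {\bfseries to} $\lceil\log_2R\rceil-1$}
\STATE $\a_{j+1}=\Solve_m\big(\a_j,\ \Move_m(\x_t,\z_t,\a_j,\frac1{32R})\big)$;
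\ENDFOR
\STATE $\x_{t+1}=\a_{\lceil\log_2R\rceil}$;
\ENDFOR
\STATE $\z_E=\frac1n\sum_{i=1}^n[\nabla f_i(\x_E)]$;
\STATE {\bfseries Output:} $\hat\x=\prox_h(\x_E-\z_E)$ and a vector $\hat\y$ that attains $h(\hat\x)$.
\end{algorithmic}
\end{algorithm}

The proximal point steps follow~\cite{catalyst,frostig}, the update of the slope is the one in SARAH~\cite{sarah}, and the recursion resembles recursive preconditioning for linear systems~\cite{st}. The new point is that a batch of about $n$ samples suffices at every level, however small $\lambda_k$ is. Such a batch gives almost the same weight to every sample. Its error is therefore small relative to the Bregman divergences of $f$, even when its Euclidean norm is large. To exploit this, the analysis controls $D_f(\u,\a)$ for all $\u$ at once, instead of the objective value at the anchor.

\subsubsection{Convergence Analysis}
Let $L=\ln(n\kappa/\epsilon)$ and $\omega(\kappa)=\exp(C\sqrt{\ln\kappa}\,\ln\ln\kappa)=\kappa^{o(1)}$, where $C$ is a sufficiently large absolute constant.

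\begin{theorem}\label{thm:upper}
On every problem in $\CM_\kappa$, the output of Algorithm~\ref{alg:outer} has error at most $\epsilon$ with probability at least $9/10$. The algorithm computes $1+\lceil\ln(6\kappa/\epsilon)/\ln R\rceil$ full gradients and takes
\[
O\Big(\big(nR^2+\omega(\kappa)\sqrt{n\kappa}\big)\,L\ln(n\kappa L)\Big)
\]
random steps, with two gradient queries in each. It keeps at most
\[
S_0=Cp\sqrt{\ln\kappa}\,(L+\ln p)\quad\text{bits}.
\]
\end{theorem}

A full gradient can also be collected from $O(n^2/S+n\ln n)$ random steps in expectation. This gives the following result for independent sampling.

\begin{theorem}\label{thm:tight}
Assume $S\ge2S_0$. Let $T_*$ be the least $T$ for which an $(S,0,T)$-method solves $\CM_\kappa$ to accuracy $\epsilon$.
\begin{itemize}
\item[(a)] For every $\kappa\ge4$, we have $T_*=\tilde O\big(n^2/S+n+\omega(\kappa)\sqrt{n\kappa}\big)$.
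\item[(b)] Fix $c\in(0,1)$. If $n$ is large enough, $S\le n^{1-c}$, $4\le\kappa\le n^{3-c}/S^2$ and $\epsilon\le c_0/n^2$, then
\[
T_*=\Theta\Big(\frac{n^2}{S}\cdot\frac{\ln(1/\epsilon)}{\ln n}\Big),
\]
with constants that depend only on $c$.
\end{itemize}
\end{theorem}

The proof of (b) uses $O(\ln(1/\epsilon)/\ln n)$ full gradients and only $o(T_*)$ other steps. Each full gradient can be paid for with either kind of step. Hence, both terms on the left of (\ref{eq:lower}) have the right scale.

\subsection{General Convex Problems}
For a problem in $\CM$, we run Algorithm~\ref{alg:outer} with the losses $\frac12(f_i+\frac\epsilon2\|\cdot\|^2)$, the regularizer $g/2$, the accuracy $\epsilon/4$ and $R=2$.

\begin{theorem}\label{thm:general}
This method solves $\CM$ to accuracy $\epsilon\le\frac12$ with $\tilde O(p)$ bits, $O(\ln(1/\epsilon))$ full gradients and $\tilde O\big(n+\omega(2/\epsilon)\sqrt{n/\epsilon}\big)$ random steps. If $S$ is at least twice this number of bits, the full gradients can be replaced by $\tilde O(n^2/S+n)$ further random steps.
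\end{theorem}

\subsection{Comparison to Related Methods}
Table~\ref{table:compare} compares small-memory methods on strongly convex problems with $\kappa\ge n$. The last column gives the cost when every full gradient is collected from random steps with $S\le n$ bits and the method is tuned for that cost.

\begin{table}[htb]
\caption{Accesses to the samples, up to logarithmic factors. The first row shows only the dependence on $\epsilon$, $n$ and $S$.}\label{table:compare}
\small
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Method & Full gradients & Random steps & Random steps if $Q=0$\\ \hline\hline
SCAS-ADMM~\cite{zhao} & $1/\epsilon$ & $1/\epsilon$ & $n^2/(S\epsilon)$\\ \hline
SVRG~\cite{svrg,xiao} & $1$ & $\kappa$ & $n^2/S+\kappa$\\ \hline
Accelerated SVRG~\cite{catalyst,frostig,katyusha} & $\sqrt{\kappa/n}$ & $\sqrt{n\kappa}$ & $n^2/S+n\sqrt{\kappa/S}$\\ \hline
Algorithm~\ref{alg:outer} & $1$ & $\kappa^{o(1)}\sqrt{n\kappa}$ & $n^2/S+\kappa^{o(1)}\sqrt{n\kappa}$\\ \hline
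\end{tabular}
\end{center}
\end{table}

For example, take $S=\sqrt n$ and $\kappa=n^{1.9}$. The earlier methods need about $n^{1.7}$ random steps, while Theorem~\ref{thm:tight} shows that the complexity is $n^{1.5}$ up to logarithmic factors. The last three rows use $\prox_h$, which ADMM methods avoid. The comparison therefore concerns accesses to the samples and memory, and not arithmetic.

Several other results are close to ours. For least squares, Jain et al.~\cite{jain} accelerate stochastic gradient descent without full gradients, by an argument specific to quadratics. Jin et al.~\cite{jin} improve the trade-off between full and sampled queries by reusing samples, which requires storing them or accessing them again. With hidden indices, Arjevani et al.~\cite{adjl} obtain $\tilde O(n^2+n\sqrt\kappa)$. Hannah et al.~\cite{hannah} obtain the factor $\ln(1/\epsilon)/\ln n$ for well-conditioned problems with chosen steps, and prove a matching lower bound for a restricted class of methods. Finally, Lemma~\ref{lem:hide} below is a variant of Dinur's argument~\cite{dinur} that a small memory cannot notice a missing index. We prove the form that we need, which allows chosen steps and loses no logarithmic factor.

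\section{Conclusion}
A method with $S$ bits must spend one pass over the data, or about $n^2/S$ random samples, for every fixed power of $n$ in accuracy. Algorithm~\ref{alg:outer} shows that essentially no further passes are needed, even at an almost optimal accelerated rate. Its constants are very large, so it establishes a limit rather than a practical method. We do not know whether $\omega(\kappa)$ can be replaced by a polylogarithmic factor. The term $\sqrt{n\kappa}$ is necessary for the number of gradient queries in high dimension~\cite{ws}, but we have not determined the complexity for $\kappa>n^3/S^2$ in dimension $p\le S$.

\newpage
\appendix

\section{Notations for Proof}\label{app:notation}
For the lower bound, we let
\[
K=\Big\lfloor\frac{n}{10^4S}\Big\rfloor\ge1,\qquad T_0=\Big\lfloor\frac{Kn}{2}\Big\rfloor,\qquad Q_0=\Big\lfloor\frac n{100}\Big\rfloor .
\]
Then $T_0+1\ge n^2/(4\cdot10^4S)$ and $Q_0+1\ge n/100$.

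For the upper bound, we write $D_k=D_{\phi_k}$. For a level-$k$ problem $G$ with minimizer $\x_G$, we define
\[
\Gamma_G(\u)=G(\u)-G(\x_G),\qquad
\Phi_\gamma(\a;G)=\sup_{\u\in\dom h}\{D_k(\u,\a)-\gamma\,\Gamma_G(\u)\}.
\]
The quantity $\Phi_\gamma$ measures the quality of an anchor. It is nonincreasing in $\gamma$, and
\begin{align}\label{eq:basic}
\Gamma_G(\u)\ge\frac{\lambda_k}2\|\u-\x_G\|^2,\qquad
\Phi_\gamma(\a;G)\ge D_k(\x_G,\a)\ge\frac{\lambda_k}2\|\a-\x_G\|^2 .
\end{align}
The parameters satisfy $r^{18}\le\lambda_0<r^{19}$ and $m\le19+\sqrt{\ln\kappa}\le r/8$. Hence, $\gamma_k=2(1+1/r)^{3k}$ lies in $[2,3]$ for $0\le k\le m$.

The number $N_b$ of calls to $\Move$ in Algorithm~\ref{alg:outer} does not depend on the samples, and $N_b\le E\lceil\log_2R\rceil(1+m(2J)^m)$. We set
\[
\delta=\frac1{10N_b},\qquad\iota=\ln\frac{2n}\delta,\qquad
\Delta_{\min}=\frac{r^{-7m}\epsilon}{16\kappa R},\qquad
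\zeta=\frac{r^{-20}\sqrt{\mu\Delta_{\min}}}{100R}.
\]
Then $\iota=O(\ln(n\kappa L))$ and $\ln(1/\zeta)=O(L)$.

\section{Lemmas for the Proof of Theorem~\ref{thm:lower}}
\begin{lemma}\label{lem:instance}
The problem (\ref{eq:hard}) belongs to $\CM_4$, the intervals $I_\ell$ are nested, and $f(x)-\min f\ge\frac18(x-o_{\ell_*})^2$.
\end{lemma}
\begin{proof}
Since $\alpha\rho_\ell+\rho_{\ell+1}\le\rho_\ell/2$, the interval $I_{\ell+1}$ lies in the middle half of $I_\ell$. Layer $\ell$ is affine on that middle half and zero outside $I_\ell$. So at most one layer has a nonzero second derivative at any point, and $f_i''\in[\frac14,\frac34]$. Also $f_i'(\pm1)=\pm\frac12$, so $|f_i'|\le\frac12$ on $\XM$. On $I_{\ell_*}$ we have $f'(x)=\frac12(x-o_{\ell_*})$. Hence, $o_{\ell_*}$ is the minimizer, and the last claim follows from strong convexity.
\end{proof}

A \emph{machine} has a finite set of states and a fixed initial state. When it reads an index, it moves to a new state and \emph{names} a possibly empty list of indices. Both are determined by the old state and the index read. It may also name a fixed list before reading anything.

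\begin{lemma}\label{lem:hide}
Suppose a machine has at most $e^H$ states and names at most $Q'$ indices, counted with multiplicity, on every input. Let it read $K$ rounds of independent uniform indices, where the lengths of the rounds are independent Poisson variables with mean $n\ln2$. Let $\PB$ be the resulting law, and let $\PB_i$ be this law conditioned on $i$ never being read. Let $\NM_i$ be the event that $i$ is named. Every event $\EM$ determined by the final state satisfies
\[
\PB(\EM)\le\frac13+\frac{54KH+3Q'}{n}+\frac1n\sum_{i=1}^n\PB_i(\EM\setminus\NM_i).
\]
\end{lemma}
\begin{proof}
Let $M_j$ be the state after round $j$, and let $X_{ij}$ indicate that $i$ is not read in round $j$. Under $\PB$, the variables $X_{1j},\dots,X_{nj}$ are independent fair bits, and they are independent of $M_0,\dots,M_{j-1}$. Define
\[
Y_{ij}=2\,\PB(X_{ij}=1\mid M_0,\dots,M_j)\le2,\qquad Z_{ij}=\prod_{l=1}^jY_{il}.
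\]
The rounds are also independent under $\PB_i$. By Bayes' rule, $Z_{ij}$ is the likelihood ratio of $(M_0,\dots,M_j)$ under $\PB_i$ relative to $\PB$. In particular, it is a $\PB$-martingale with $Z_{i0}=1$.

Condition on $M_0,\dots,M_{j-1}$. Independence gives
\[
\sum_iI(X_{ij};M_j)\le I(X_{1j},\dots,X_{nj};M_j)\le H,
\]
where $I(\cdot\,;\cdot)$ is mutual information in nats. Pinsker's inequality gives $I(X_{ij};M_j)\ge\frac12\EB(Y_{ij}-1)^2$. After removing the conditioning, we have $\sum_i\EB(Y_{ij}-1)^2\le2H$.

Let $\sigma_i$ be the first $j\le K$ with $Z_{ij}>\frac32$, and let $\sigma_i=\infty$ if there is none. Since $Z_{i\sigma_i}\le3$, Chebyshev's inequality and the orthogonality of martingale increments give
\[
\PB_i(\sigma_i<\infty)\le3\,\PB(\sigma_i<\infty)\le12\,\EB(Z_{i,\sigma_i\wedge K}-1)^2\le27\sum_{j=1}^K\EB(Y_{ij}-1)^2 .
\]
Hence, $\sum_i\PB_i(\sigma_i<\infty)\le54KH$.

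On $\{\sigma_i\ge j\}$, the likelihood ratio of $(M_0,\dots,M_{j-1})$ is at most $\frac32$. Given these states, conditioning on $X_{ij}=1$ at most doubles the probability of any event in round $j$. Therefore
\[
\PB_i(\sigma_i\ge j,\ i\text{ is named in round }j)\le3\,\PB(i\text{ is named in round }j).
\]
Summing over $i$ and $j$, and including the initial list, we get $\sum_i\PB_i(\sigma_i=\infty,\NM_i)\le3Q'$. Finally, for every $i$,
\begin{align*}
1-\PB(\EM)&\ge\tfrac23\,\PB_i(\EM^c,\sigma_i=\infty)\\
&\ge\tfrac23\big(1-\PB_i(\sigma_i<\infty)-\PB_i(\sigma_i=\infty,\NM_i)-\PB_i(\EM\setminus\NM_i)\big).
\end{align*}
Averaging over $i$ proves the lemma.
\end{proof}

We will use machines that stop changing after $T_0$ indices have been read, with $H=4S$ and $Q'=Q_0+1$. By Chebyshev's inequality, the $K$ rounds contain fewer than $T_0$ indices with probability at most $19/n$. Also $(54KH+3Q')/n\le0.0516+3/n$. Hence, for large $n$, such a machine run on $T_0$ independent uniform indices satisfies
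\begin{align}\label{eq:hide}
\Pr(\EM)\le\frac25+\frac1n\sum_{i=1}^n\PB_i(\EM\setminus\NM_i).
\end{align}

Now run an $(S,Q,T)$-method on the random problem (\ref{eq:hard}). Append one chosen step in which it queries its output $\hat x$. Let $\tau_\ell$ be the first step that contains a query in $I_\ell$, with $\tau_\ell=\infty$ if there is none. Call layer $\ell$ \emph{fast} if $\tau_{\ell+1}<\infty$ and the steps in $(\tau_\ell,\tau_{\ell+1}]$ include at most $T_0$ random steps and at most $Q_0$ chosen steps.

\begin{lemma}\label{lem:fast}
For large $n$, each layer $\ell<\ell_*$ is fast with probability at most $\frac12$.
\end{lemma}
\begin{proof}
Until the first query in $I_\ell$, the answers do not depend on the layers $\ell,\ell+1,\dots$. Condition on the seed, the layers below $\ell$, a finite value of $\tau_\ell$, and the indices of the steps up to and including $\tau_\ell$. This fixes the state at the start of step $\tau_\ell$. The vector $\xi_\ell=(\xi_{\ell,i})_i$ and the later random indices keep their original independent laws.

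For each value of $\xi_\ell$, define a machine that simulates the method from the start of step $\tau_\ell$, on the losses (\ref{eq:hard}) with the layers above $\ell$ deleted. It reads the indices of the later random steps. It names the index of step $\tau_\ell$ and the indices of the later chosen steps. It stops with success, which is the event $\EM$, at the first query in $I_{\ell+1}$. It stops with failure if the method halts, or is about to exceed $T_0$ later random steps or $Q_0$ later chosen steps.

The deleted layers vanish outside $I_{\ell+1}$, so $\EM$ occurs exactly when layer $\ell$ is fast. The state of the machine consists of the $S$ bits, two counters and a status. Thus it has at most $2^Sn^3\le e^{4S}$ states, and (\ref{eq:hide}) applies.

Fix $i$, the numbers $\xi_{\ell,i'}$ for $i'\ne i$, and an input sequence that does not contain $i$. The queries that the method makes before it accesses $f_i$ do not depend on $\xi_{\ell,i}$. Within the step limits, there are at most $n(T_0+Q_0+1)\le n^3$ of them. The event $\EM\setminus\NM_i$ requires one of them to lie within $\rho_{\ell+1}$ of $o_{\ell+1}$. As $\xi_{\ell,i}$ varies, $o_{\ell+1}$ is uniform on an interval of length $2\alpha\rho_\ell/n$. Hence,
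\[
\EB_{\xi_\ell}\,\PB_i(\EM\setminus\NM_i)\le n^3\cdot\frac{2\rho_{\ell+1}}{2\alpha\rho_\ell/n}=\frac1{\alpha n}\le\frac1{10}.
\]
Averaging (\ref{eq:hide}) over $\xi_\ell$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We have $\CM_4\subseteq\CM_\kappa\subseteq\CM$. It suffices to treat $p=1$. For larger $p$, we add $\frac14\sum_{j\ge2}x_j^2$ to every loss and let $\XM$ be the unit ball. Write $\lambda=\ln(1/\epsilon)/\ln n$.

First assume $\lambda\ge20$. Take
\[
\ell_*=\Big\lfloor\frac{\ln(1/(8\epsilon))}{10\ln n}\Big\rfloor\ge\frac{\lambda-11}{10}\ge\frac\lambda{25}.
\]
Then $\rho_{\ell_*}^2\ge8\epsilon$. By Lemma~\ref{lem:instance}, an output with error at most $\epsilon$ lies in $I_{\ell_*}$. So $\tau_{\ell_*}<\infty$ with probability at least $\frac34$.

Let $W\le\ell_*$ be the number of layers that are not fast. Lemma~\ref{lem:fast} gives $\EB W\ge\ell_*/2$, so $W>\ell_*/4$ with probability at least $\frac13$. Since $\frac34+\frac13>1$, some run has both $\tau_{\ell_*}<\infty$ and $W>\ell_*/4$. The intervals $(\tau_\ell,\tau_{\ell+1}]$ of this run are disjoint, so
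\[
\frac{T}{T_0+1}+\frac{Q+1}{Q_0+1}\ge W>\frac\lambda{100}.
\]
The bounds on $T_0$ and $Q_0$ in Appendix~\ref{app:notation} now give (\ref{eq:lower}) for large $n$.

Next assume $\lambda<20$. It suffices to show that $T>T_0$ or $Q>Q_0$. Suppose that neither holds, take $\ell_*=1$, and fix the seed. For each $\xi_0$, let a machine simulate the whole run and name the chosen indices. Let $\EM$ be the event $|\hat x-o_1|\le\sqrt{8\epsilon}$, which the machine records in its status. If $i$ is neither read nor named, then $\hat x$ does not depend on $\xi_{0,i}$. As in Lemma~\ref{lem:fast},
\[
\EB_{\xi_0}\,\PB_i(\EM\setminus\NM_i)\le\frac{n\sqrt{8\epsilon}}{\alpha}\le\frac1{10},
\]
provided $c_0\le\alpha^2/800$. By (\ref{eq:hide}) and Lemma~\ref{lem:instance}, the method succeeds with probability at most $\frac12$, which is a contradiction.
\end{proof}

\section{Lemmas for the Proof of Theorem~\ref{thm:upper}}
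We use the following Bernstein inequality in a Hilbert space~\cite[Lemma 2]{smale}. If $\v_1,\dots,\v_b$ are independent copies of a random vector $\v$ with $\|\v\|\le V$, then with probability at least $1-\delta$,
\begin{align}\label{eq:bernstein}
\Big\|\frac1b\sum_{t=1}^b\v_t-\EB\v\Big\|\le\frac{2V\ln(2/\delta)}b+\sqrt{\frac{2\,\EB\|\v\|^2\ln(2/\delta)}b}.
\end{align}
Consider a call $\Move_k(\a,\z,\a',s)$, and let $\pi_i$ be $n/b$ times the number of occurrences of $i$ in its batch. We call the batch \emph{good} in the following cases:
\begin{itemize}
\item $n\le1/\lambda_k$, and $|\pi_i-1|\le s/16$ for all $i$;
\item $n>1/\lambda_k$, and (\ref{eq:bernstein}) holds for $\v=\nabla f_i(\a')-\nabla f_i(\a)$ with $V=\|\a'-\a\|$.
\end{itemize}
In the first case, the Chernoff bound gives a failure probability of at most $2n\exp(-bs^2/(768n))\le\delta$. So each batch is good with conditional probability at least $1-\delta$, and all batches are good with probability at least $9/10$. From now on we assume this event. The remaining arguments are deterministic.

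\begin{lemma}\label{lem:move}
Let $G$ be a level-$k$ problem whose slope at $\a$ is within $\zeta$ of $\z$. Assume $s\in\{r^{-20},\frac1{32R}\}$ and $\Delta\ge\max\{\Phi_4(\a;G),\Phi_4(\a';G),\Delta_{\min}\}$. Let $G'$ be specified by $(\a',\Move_k(\a,\z,\a',s))$. For all $\w$ and all $\gamma\in[2,\frac72]$,
\begin{align}
\Phi_4(\w;G')&\le\Phi_\gamma(\w;G)+4s\Delta,\label{eq:forth}\\
\Phi_{\gamma(1+s)}(\w;G)&\le\Phi_\gamma(\w;G')+7s\Delta.\label{eq:back}
\end{align}
\end{lemma}
\begin{proof}
Write $\x=\x_G$ and $\lambda=\lambda_k$. We have $G'=G+\langle\e_1+\e_2,\cdot\rangle$, where
\[
\e_1=\frac1n\sum_{i=1}^n(\pi_i-1)\big(\nabla f_i(\a')-\nabla f_i(\a)\big),\qquad\|\e_2\|\le2\zeta .
\]
We claim that both $\e=\e_1$ and $\e=\e_2$ satisfy
\begin{align}\label{eq:polar}
|\langle\e,\u-\x\rangle|\le\frac s2\big(\Gamma_G(\u)+\Delta\big)\qquad\text{for all }\u\in\dom h .
\end{align}
Since $|\langle\e,\u-\x\rangle|\le\frac{s\lambda}4\|\u-\x\|^2+\frac{\|\e\|^2}{s\lambda}$, the condition $\|\e\|^2\le s^2\lambda\Delta/2$ is sufficient. It holds for $\e_2$ by the choice of $\zeta$.

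Suppose $n>1/\lambda$. By (\ref{eq:basic}), $V^2\le8\Delta/\lambda$. Smoothness gives
\[
\EB\|\v\|^2\le4D_f(\x,\a)+4D_f(\x,\a')\le8\Delta .
\]
Since $\ln(2/\delta)/b\le s^2\lambda/768$, inequality (\ref{eq:bernstein}) yields $\|\e_1\|\le\big(\frac{2\sqrt8}{768}+\frac4{\sqrt{768}}\big)s\sqrt{\lambda\Delta}$. So the sufficient condition holds for $\e_1$.

Suppose $n\le1/\lambda$. For every $i$,
\[
\langle\nabla f_i(\a')-\nabla f_i(\a),\u-\x\rangle=D_{f_i}(\u,\a)-D_{f_i}(\u,\a')-D_{f_i}(\x,\a)+D_{f_i}(\x,\a').
\]
The four divergences are nonnegative because $f_i$ is convex. Using $D_f\le D_k$, we get
\begin{align*}
|\langle\e_1,\u-\x\rangle|&\le\frac s{16}\big(D_f(\u,\a)+D_f(\u,\a')+D_f(\x,\a)+D_f(\x,\a')\big)\\
&\le\frac s{16}\big(8\Gamma_G(\u)+4\Delta\big).
\end{align*}
This proves (\ref{eq:polar}) in both cases.

It follows that $G'(\u)-G'(\x)$ differs from $\Gamma_G(\u)$ by at most $s(\Gamma_G(\u)+\Delta)$. In particular, $-s\Delta\le\min G'-G'(\x)\le0$. Hence,
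\[
(1-s)\Gamma_G-s\Delta\le\Gamma_{G'}\le(1+s)\Gamma_G+2s\Delta .
\]
The left inequality and $\gamma/(1-s)\le4$ give (\ref{eq:forth}). The right inequality gives (\ref{eq:back}).
\end{proof}

In the next two lemmas, $G$ is a level-$k$ problem with $k\ge1$, and we write $\lambda=\lambda_k$ and $\Lambda=\lambda_{k-1}-\lambda_k=(r-1)\lambda$. For a center $\q$, the function $G_\q=G+\frac\Lambda2\|\cdot-\q\|^2$ is a level-$(k-1)$ problem. If $(\a,\z)$ specifies $G$, then $(\a,\z+\Lambda(\a-\q))$ specifies $G_\q$.

\begin{lemma}\label{lem:levels}
Let $d=\|\q-\x_G\|$. For all $\a$ and all $\gamma\in[2,3]$,
\begin{align}
\Phi_4(\a;G_\q)&\le\Phi_4(\a;G)+2\Lambda d^2+\Lambda\|\q-\a\|^2,\label{eq:down}\\
\Phi_{\gamma(1+1/r)^2}(\a;G)&\le r^2\,\Phi_\gamma(\a;G_\q)+2r^3\lambda d^2.\label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
Inequality (\ref{eq:down}) follows from
\begin{align*}
D_{k-1}(\u,\a)&\le D_k(\u,\a)+\Lambda\|\u-\q\|^2+\Lambda\|\q-\a\|^2,\\
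\Gamma_{G_\q}(\u)&\ge G_\q(\u)-G_\q(\x_G)=\Gamma_G(\u)+\tfrac\Lambda2\|\u-\q\|^2-\tfrac\Lambda2d^2 .
\end{align*}

For (\ref{eq:up}), let $\x$ minimize $G_\q$ and let $\Delta'=\Phi_\gamma(\a;G_\q)$. The proximal map is firmly nonexpansive, so $\|\x-\x_G\|\le d$ and $\|\q-\x\|\le d$. Since $\Lambda(\q-\x)\in\partial G(\x)$, the function
\[
\Psi(\u)=G(\u)-G(\x)-\Lambda\langle\q-\x,\u-\x\rangle
\]
satisfies $\Psi(\u)\ge\frac\lambda2\|\u-\x\|^2$. Also $\Gamma_{G_\q}(\u)=\Psi(\u)+\frac\Lambda2\|\u-\x\|^2$.

Let $U(\u)=\gamma\Psi(\u)-D_k(\u,\a)$. This function is $(\gamma-1)\phi_k+\gamma h$ plus an affine function, so it is convex. We have $U(\x)\le0$. Since $D_k\le D_{k-1}$, we also have $U(\u)\ge-\Delta'-\frac{\gamma\Lambda}2\|\u-\x\|^2$ on $\dom h$. Applying this bound at $\x+r^{-2}(\u-\x)$ and using convexity gives
\[
r^{-2}U(\u)\ge U\big(\x+r^{-2}(\u-\x)\big)\ge-\Delta'-\frac{\gamma\Lambda}{2r^4}\|\u-\x\|^2\ge-\Delta'-\frac\gamma{r^3}\Psi(\u).
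\]
Therefore $D_k(\u,\a)\le\gamma(1+1/r)\Psi(\u)+r^2\Delta'$. Moreover, Young's inequality and (\ref{eq:basic}) give
\[
\Psi(\u)\le\Gamma_G(\u)+r\lambda d\,(\|\u-\x_G\|+d)\le\Big(1+\frac1r\Big)\Gamma_G(\u)+\Big(\frac{r^3}2+r\Big)\lambda d^2 .
\]
Since $3(1+1/r)(r^3/2+r)\le2r^3$, we obtain (\ref{eq:up}).
\end{proof}

The next lemma is Nesterov's analysis~\cite{nesterov} with an error in each step.

\begin{lemma}\label{lem:agd}
In $\Accel_k(\a,\z)$, let $(\a,\z)$ specify $G$. Suppose that $\w_{l+1}$ is within $\eta$ of the minimizer of $G_{\q_l}$ for all $l<j$. Then
\[
\|\q_j-\x_G\|\le\sqrt{2r}\,\big(e^{-j/(2\sqrt r)}\|\a-\x_G\|+2\sqrt r\,\eta\big).
\]
\end{lemma}
\begin{proof}
The Moreau envelope $M(\q)=\min G_\q-\min G$ is $\Lambda$-smooth and $\sigma$-strongly convex, with $\sigma=\lambda\Lambda/(\lambda+\Lambda)=\Lambda/r$. Its minimum is $M(\x_G)=0$, and the minimizer of $G_\q$ is $\q-\nabla M(\q)/\Lambda$.

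Let $\theta=1/\sqrt r$, $\v_0=\a$ and $\v_{l+1}=\w_l+\sqrt r(\w_{l+1}-\w_l)$. Then $\q_l=(\w_l+\theta\v_l)/(1+\theta)$. Define $V_l=M(\w_l)+\frac\sigma2\|\v_l-\x_G\|^2$.

First suppose that step $l$ has no error, and write ${\bf g}=\nabla M(\q_l)$. Then $\v_{l+1}=(1-\theta)\v_l+\theta\q_l-\theta{\bf g}/\sigma$. Using $\theta(\v_l-\q_l)=\q_l-\w_l$, we get
\begin{align*}
M(\w_{l+1})&\le M(\q_l)-\frac{\|{\bf g}\|^2}{2\Lambda},\\
\frac\sigma2\|\v_{l+1}-\x_G\|^2&\le(1-\theta)\frac\sigma2\|\v_l-\x_G\|^2+\theta\frac\sigma2\|\q_l-\x_G\|^2+\frac{\|{\bf g}\|^2}{2\Lambda}\\
&\quad+\theta\langle{\bf g},\x_G-\q_l\rangle+(1-\theta)\langle{\bf g},\w_l-\q_l\rangle .
\end{align*}
Adding these inequalities and using strong convexity at $\q_l$ gives $V_{l+1}\le(1-\theta)V_l$.

The function $\sqrt M$ is $\sqrt{\Lambda/2}$-Lipschitz, because $\|\nabla M\|^2\le2\Lambda M$. An error of size $\eta$ in $\w_{l+1}$ moves $\v_{l+1}$ by $\sqrt r\eta$, so it changes $\sqrt{V_{l+1}}$ by at most $\sqrt\Lambda\eta$. Hence, in general,
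\[
\sqrt{V_{l+1}}\le(1-\theta/2)\sqrt{V_l}+\sqrt\Lambda\,\eta .
\]
Finally, $V_0\le\Lambda\|\a-\x_G\|^2$, and $\|\q_j-\x_G\|^2\le2V_j/\sigma$ because $\q_j$ is a convex combination of $\w_j$ and $\v_j$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $(\a,\z)$ specify a level-$k$ problem $G$, and let $\Delta\ge\max\{\Phi_4(\a;G),r^{7k}\Delta_{\min}\}$. Then
\[
\Phi_{\gamma_k}\big(\Solve_k(\a,\z);G\big)\le r^{-18}\Delta .
\]
\end{lemma}
\begin{proof}
We use induction on $k$, and write $\a^+$ for the output.

Let $k=0$. The function $\bar f=f-\frac\mu2\|\cdot\|^2$ is convex and $1$-smooth. The optimality condition for $G$ reads
\[
\x_G=\prox_{h/\lambda_0}\Big(\a-\frac{\z+\nabla\bar f(\x_G)-\nabla\bar f(\a)}{\lambda_0}\Big).
\]
Hence, $\|\a^+-\x_G\|\le r^{-18}\|\a-\x_G\|+\zeta$. Since $\lambda_0+1\le\frac43\lambda_0$,
\[
D_0(\u,\a^+)\le\frac{\lambda_0+1}2\Big(\frac32\|\u-\x_G\|^2+3\|\a^+-\x_G\|^2\Big)\le2\Gamma_G(\u)+2\lambda_0\|\a^+-\x_G\|^2 .
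\]
By (\ref{eq:basic}) and the choice of $\zeta$, we get $\Phi_2(\a^+;G)\le8r^{-36}\Delta+4\lambda_0\zeta^2\le r^{-18}\Delta$.

Let $k\ge1$ and $\gamma'=\gamma_{k-1}(1+1/r)^2$. We first show that, for any pair $(\a,\z)$ that specifies a level-$k$ problem $G$,
\begin{align}\label{eq:accel}
\bar\Delta\ge\max\{\Phi_4(\a;G),r^{7k-10}\Delta_{\min}\}\ \Longrightarrow\ \Phi_{\gamma'}\big(\Accel_k(\a,\z);G\big)\le r^{-10}\bar\Delta .
\end{align}
Let $\rho=\sqrt{2\bar\Delta/\lambda}\ge\|\a-\x_G\|$ and $\eta=r^{-8}\rho$. Suppose that the steps before step $j$ have errors at most $\eta$. Lemma~\ref{lem:agd} gives $\|\q_j-\x_G\|\le2\sqrt r\rho$, and so $\|\q_j-\a\|\le3\sqrt r\rho$. By (\ref{eq:down}),
\[
\Phi_4(\a;G_{\q_j})\le\bar\Delta+17r^2\lambda\rho^2\le r^3\bar\Delta .
\]
Since $r^3\bar\Delta\ge r^{7(k-1)}\Delta_{\min}$, the induction hypothesis gives $\Phi_{\gamma_{k-1}}(\w_{j+1};G_{\q_j})\le r^{-15}\bar\Delta$. By (\ref{eq:basic}) and $\lambda_{k-1}=r\lambda$, the error of step $j$ is also at most $\eta$. So these bounds hold for all $j<J$.

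Now Lemma~\ref{lem:agd} and the choice of $J$ give
\[
\|\q_{J-1}-\x_G\|\le\sqrt{2r}\,(r^{-9}+2r^{-15/2})\rho\le3\sqrt2\,r^{-7}\rho .
\]
By (\ref{eq:up}), $\Phi_{\gamma'}(\w_J;G)\le r^{-13}\bar\Delta+72r^{-11}\bar\Delta\le r^{-10}\bar\Delta$. This proves (\ref{eq:accel}).

We apply (\ref{eq:accel}) to the two calls in $\Solve_k$. The first gives $\Phi_{\gamma'}(\a';G)\le r^{-10}\Delta$, so Lemma~\ref{lem:move} applies with $s=r^{-20}$. Let $G'$ be specified by $(\a',\z')$. By (\ref{eq:forth}), $\Phi_4(\a';G')\le2r^{-10}\Delta$. The second call, with $\bar\Delta=2r^{-10}\Delta$, gives $\Phi_{\gamma'}(\a^+;G')\le2r^{-20}\Delta$. Since $\gamma'(1+s)\le\gamma_k$, inequality (\ref{eq:back}) yields
\[
\Phi_{\gamma_k}(\a^+;G)\le9r^{-20}\Delta\le r^{-18}\Delta .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{Accuracy.} Write $\Phi(\a)=\Phi_{7/2}(\a;F)$ and $\Delta_t=3R^{-t}$. We show that $\Phi(\x_t)\le\Delta_t$ for $t\le E$. For $t=0$, smoothness gives $\Phi(\x_0)\le\frac12(2+\zeta)^2\le3$.

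Fix $t<E$ with $\Phi(\x_t)\le\Delta_t$, and let $s=\frac1{32R}$. We have $\Delta_t\ge\epsilon/(2\kappa)$, so $4s\Delta_t\ge r^{7m}\Delta_{\min}$. Suppose $\Phi(\a_j)\le\Delta_t$. We apply (\ref{eq:forth}), then Lemma~\ref{lem:solve} with the bound $\Phi(\a_j)+4s\Delta_t$, and then (\ref{eq:back}). Since $3(1+s)\le\frac72$, this gives
\[
\Phi(\a_{j+1})\le r^{-18}\big(\Phi(\a_j)+4s\Delta_t\big)+7s\Delta_t\le\tfrac14\Phi(\a_j)+8s\Delta_t .
\]
By induction, $\Phi(\a_j)\le\min\{1,4^{-j}+11s\}\Delta_t$. For $j=\lceil\log_2R\rceil$, the right side is at most $\Delta_t/R=\Delta_{t+1}$.

Let $\x_*$ minimize $F$, and let $\e=\z_E-\nabla f(\x_E)$. The point $\hat\x$ minimizes the $1$-strongly convex function $\langle\z_E,\cdot\rangle+\frac12\|\cdot-\x_E\|^2+h$. Together with the smoothness and convexity of $f$, this gives
\begin{align*}
F(\hat\x)-F(\x_*)&\le\tfrac12\|\x_E-\x_*\|^2+\langle\e,\x_*-\hat\x\rangle-\tfrac12\|\x_*-\hat\x\|^2\\
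&\le\kappa\Delta_E+\zeta^2/2\le\epsilon .
\end{align*}

\emph{Random steps.} Since $2J\le40\sqrt r\ln r$, one call to $\Solve_m$ makes
\[
(2J)^{m-k}\le(40\ln r)^m\sqrt{\lambda_k\kappa}
\]
calls to $\Solve_k$. For $k\ge1$, each of them draws one batch of size at most $1+768\,\iota r^{40}\sqrt{n/\lambda_k}$. Using $\sqrt{\lambda_k}\le r^{10}$, the total over all levels is at most
\[
800\,m(40\ln r)^m r^{40}\,\iota\sqrt{n\kappa}\le\omega(\kappa)\,\iota\sqrt{n\kappa}.
\]
Algorithm~\ref{alg:outer} calls $\Solve_m$ exactly $E\lceil\log_2R\rceil=O(L)$ times. Before each call, it draws a batch of size $O(\iota nR^2)$. This gives the stated count.

\emph{Memory.} The outer loop and each active level store $O(1)$ points, $O(1)$ sums of rounded gradients or gradient differences, and $O(1)$ counters. The centers and slopes can be recomputed from these. Every stored point lies on the grid and within $\zeta$ of $\XM$. Every stored sum lies on the grid and has $e^{O(L)}$ terms of norm $O(1)$. So each vector takes $O(p(L+\ln p))$ bits, and there are $O(m)=O(\sqrt{\ln\kappa})$ vectors.
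\end{proof}

\section{Lemma for the Proof of Theorems~\ref{thm:tight} and~\ref{thm:general}}
Visiting every index exactly once with random steps is the memory-bounded coupon collector problem of~\cite{rz}. We include a procedure that has no logarithmic loss in the leading term.

\begin{lemma}\label{lem:collect}
For every integer $b\ge4$, there is a procedure with $3b+\lceil\log_2(n+1)\rceil$ bits that reads independent uniform indices, accepts each index exactly once, and stops after at most $4n^2/b+n(1+\ln n)$ indices in expectation.
\end{lemma}
\begin{proof}
Keep a pointer $v$, initially $0$, and a set $O\subseteq\{1,\dots,v\}$ of open indices, initially empty. Its weight is $W=\sum_{i\in O}(v+1-i)$. To open an index means to increase $v$ by one and insert the new $v$ into $O$. Before each draw, open indices as long as $v<n$ and the resulting weight is at most $b^2$. Accept a drawn index if it is in $O$, and then remove it. Stop when $v=n$ and $O$ is empty.

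Given $v$, the set $O$ is described by a set of distinct positive integers with sum at most $b^2$. The number of such sets is at most $e^b\prod_{d\ge1}(1+e^{-d/b})\le e^{2b}\le2^{3b}$.

Since $|O|^2/2\le W\le b^2$, an opening raises $W$ by $|O|+1\le2b$. So the total weight ever added is at most $2bn$. At every draw with $v<n$ we have $W>b^2-2b\ge b^2/2$, and the draw removes weight $W/n\ge b^2/(2n)$ in expectation. Hence, there are at most $4n^2/b$ such draws in expectation. Once $v=n$, the usual coupon collector bound $n(1+\ln n)$ applies.
\end{proof}

\section{Proof of Theorems~\ref{thm:tight} and~\ref{thm:general}}
\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Compute each full gradient of Algorithm~\ref{alg:outer} by Lemma~\ref{lem:collect} with $b=\lfloor S/12\rfloor$. The total memory is at most $S$, and the full gradients take $O((E+1)(n^2/S+n\ln n))$ random steps in expectation. Stop the method, with any feasible output, if they take more than ten times this bound. By Markov's inequality and Theorem~\ref{thm:upper}, the success probability is at least $4/5$. Taking $R=2$ proves (a).

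For (b), the lower bound is Theorem~\ref{thm:lower} with $Q=0$. For the upper bound, take $R=n^{c/4}$. Since $\kappa\le n^3$ and $\epsilon\le n^{-2}$, we have $L=O(\ln(1/\epsilon))$ and $E+1=O(\ln(1/\epsilon)/\ln n)$. Also $n\ln n\le n^2/S$ for large $n$. So the full gradients cost the stated amount.

Both $nR^2$ and $\sqrt{n\kappa}$ are at most $n^{-c/2}\,n^2/S$. Moreover, $\omega(\kappa)=n^{o(1)}$, and $\ln(n\kappa L)=O(\ln n)$ because $L\le S\le n$. Hence, the remaining steps number at most $n^{-c/2+o(1)}(n^2/S)\ln(1/\epsilon)$, which is of smaller order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The modified problem belongs to $\CM_\kappa$ with $\kappa=2/\epsilon\ge4$. Its objective is $\frac12(F+\frac\epsilon2\|\cdot\|^2)$, and $\XM$ lies in the unit ball. So an error of $\epsilon/4$ for the modified problem gives an error of at most $\epsilon/2+\epsilon/2$ for $F$. The two claims now follow from Theorem~\ref{thm:upper} with $R=2$ and from Theorem~\ref{thm:tight}(a).
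\end{proof}

\end{document}
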